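\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheoremstyle{assumption}{}{}{\itshape}{}{\bfseries}{}{ }{(\thmname{#1}\thmnumber{#2})}
\theoremstyle{assumption}
\newtheorem{assumption}{A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Av}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Simultaneous Inference for Predictive Biomarkers\\ with Arbitrary Outcome Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials that search for predictive biomarkers often have more candidates than
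patients. The uniCATE procedure of Boileau et al.\ screens these candidates
with the help of a machine-learned outcome regression. Its central limit
theorem treats one biomarker at a time, and needs the regression either to be
fit on separate data or to converge. We remove both restrictions in randomized
trials with many weakly dependent biomarkers. When cross-fitting is repeated
over random partitions, the largest studentized error obeys a Gaussian
approximation for \emph{every} learner with bounded output. No consistency,
convergence, stability or locality is assumed, and the number of biomarkers
may be as large as $\exp(n^c)$. The resulting simultaneous confidence band is
asymptotically exact. To first order it is no wider than if the learner had
been given an independent training sample of size $(1-o(1))n$. We also obtain
control of the false discovery proportion on discovery lists of at least
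polylogarithmic length. These conclusions hold even though some individual
estimates can violate the central limit theorem. We prove that such biomarkers
are few and, with probability tending to one, do not attain the maximum.
\end{abstract}

\section{Introduction}

Matching therapies to patients depends on knowing which baseline measurements
modify the effect of treatment. A trial with genomic data offers thousands of
candidates, and only those with the most extreme statistics are followed up.
Error guarantees must therefore hold far in the tails, and for all candidates
at once.

\citet{boileau2022} assign each biomarker a variable importance parameter and
estimate it by regressing doubly robust pseudo-outcomes on that biomarker.
They call the method uniCATE, and \citet{boileau2023} extend it to other
outcomes and effect scales. The main result, Theorem~2 of
\citet{boileau2022}, is a Normal limit for a single biomarker when the
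nuisance parameters are fit on a separate dataset. In practice cross-fitting
replaces that dataset, and its justification needs the fitted regressions to
converge \citep{zheng2011,cherno2018}. With more biomarkers than patients they
need not converge. The folds can then be correlated even in the limit
\citep{jiang2022}.

Simultaneous inference for many doubly robust estimates has been developed by
\citet{belloni2018}, by \citet{du2024} for genomic outcomes, and by
\citet{nakamura2026} for factorial effect modifiers. These analyses allow
general dependence between coordinates. They proceed, however, by replacing
estimated influence functions with fixed ones, which again takes convergence
of the nuisance fits.

Other work relaxes the conditions on the learner. \citet{fava2025} allows
repeated splits and convergence to an arbitrary limit. Algorithmic stability
can be assumed instead \citep{bayle2020,austern2020,chen2022}, and it also
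yields Gaussian approximations for many cross-validated statistics
\citep[see][]{lei2025}. Closest to our aim, \citet{fava2026} proves a central
limit theorem for cross-fitting when the influence functions have no fixed
limit. That result imposes a locality condition on the learner, and its
variance includes the correlation between folds.

A martingale construction dispenses with such conditions by fitting each
patient's regression to earlier patients only \citep{luedtke2016,saco2026}.
This costs precision. With inverse-variance weights, the variance is the
harmonic mean of the variances achieved at training sizes between $0$ and $n$.
Moreover, studentizing each coordinate leaves the correlations random, so the
construction does not by itself give an exact simultaneous band.

We show that, in a randomized trial with many weakly dependent biomarkers,
neither these conditions nor this loss of precision is needed. We repeat the
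cross-fitting of uniCATE, average the pseudo-outcomes, and keep the ordinary
sandwich standard errors. For every learner with bounded output, the maximum
and the exceedance counts of the studentized errors behave like those of a
Gaussian vector whose covariance is the correlation matrix of the biomarkers.
The reason is that one fitted regression serves all biomarkers, and it can
distort only a few of them. The main difficulty is that these few depend on
the data, so they might be precisely the biomarkers with the largest errors.
We rule this out using hypercontractivity in the treatment assignments.

Several earlier ideas enter the proof. The deletion bound for averages over
subsamples is due to \citet{soloff2024}. It is of order $1/n$, just short of
the $o(1/n)$ required by \citet{bayle2020}. We combine Stein's method by
perturbation of single observations \citep{chatterjee2008,austern2020} with
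Gaussian interpolation as in \citet{cck2013}. Our error terms are discrete
analogues of those that vanish for the random rotations of
\citet{ustunel1995}, and our use of hypercontractivity is modelled on the
junta theorem of \citet{friedgut1998}. The step from exceedance counts to
false discoveries is standard \citep[e.g.,][]{liu2014}.

Section~\ref{sec:param} recalls the parameters and the existing limit theorem.
Section~\ref{sec:inf} gives the estimator and our results.
Section~\ref{sec:ex} examines the dependence assumption, and
Section~\ref{sec:disc} discusses limitations. Proofs are collected in
Section~\ref{sec:proofs} of the Appendix.

\section{Variable Importance Parameters}\label{sec:param}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$. The covariates $W$
include biomarkers $B=(B_1,\dots,B_p)$, the treatment $A$ is binary, and
$Y=AY^{(1)}+(1-A)Y^{(0)}$. Both $P_0$ and $p$ may depend on $n$, and we write
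\[
L=\log(np).
\]
Our studentized statistics do not depend on the location or scale of a
biomarker. We therefore take $\E[B_j]=0$ and $\E[B_j^2]=1$, without assuming
that these moments are known. Let $\Sigma$ be the correlation matrix of $B$.
The parameters of \citet{boileau2022} are then
\[
\Psi_j=\E\big[(Y^{(1)}-Y^{(0)})B_j\big],\qquad j=1,\dots,p.
\]

Write $g(W)=\Prob[A=1\mid W]$, $\bar Q_0(A,W)=\E[Y\mid A,W]$ and
$\bar\tau=\E[Y^{(1)}-Y^{(0)}]$. A candidate regression $\bar Q$ defines the
pseudo-outcome
\[
\tilde T(O;\bar Q)=\bar Q(1,W)-\bar Q(0,W)+H\{Y-\bar Q(A,W)\},
\qquad H=\frac{A-g(W)}{g(W)\{1-g(W)\}}.
\]
Suppose that $g$ is known and $\bar Q$ is fit on a separate dataset. The least
squares slope of $\tilde T(O;\bar Q)$ on $B_j$ is then approximately Normal,
with mean $\Psi_j$ and variance $v_j(\bar Q)/n$, where
\begin{equation}\label{eq:oracle}
v_j(\bar Q)=\E\big[\{\tilde T(O;\bar Q)-\bar\tau-\Psi_jB_j\}^2B_j^2\big]
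\end{equation}
and $\bar Q$ is held fixed in the expectation. This is the randomized-trial
case of Theorem~2 of \citet{boileau2022}, with two clarifications. The term
$\bar\tau$ accounts for centering the biomarkers at their sample means. Also,
the variance approaches the efficient value $v_j(\bar Q_0)$ for a consistent
learner, but need not do so otherwise. Equation~\eqref{eq:oracle} is our
benchmark: it is the precision available to an investigator who has a second
trial on which to train the learner.

\section{Inference}\label{sec:inf}

A \emph{learner} assigns to each $S\subset\{1,\dots,n\}$ a regression
$\bar Q_S$ that depends measurably on $(O_i)_{i\in S}$. It may change with
$n$. A randomized learner is covered by conditioning on a seed for each $S$.

Choose $K\ge2$ folds and $R$ repetitions. In each repetition, assign the
observations to folds independently and uniformly at random. Let $S_{rk}$ be
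the complement of fold $k$ in repetition $r$, and let $k(r,i)$ be the fold of
observation $i$. Define
\[
\hat T_i=\frac1R\sum_{r=1}^R\tilde T\big(O_i;\bar Q_{S_{r,k(r,i)}}\big).
\]
With $\tilde B_{ij}$ the sample-centered biomarkers and $\hat\tau$ the mean of
the $\hat T_i$, the slopes and their sandwich variances are
\begin{equation}\label{eq:est}
\hat\Psi_j=\frac{\sum_i\hat T_i\tilde B_{ij}}{\sum_i\tilde B_{ij}^2},
\qquad
\hat\sigma_j^2=
\frac{n^{-1}\sum_i(\hat T_i-\hat\tau-\hat\Psi_j\tilde B_{ij})^2\tilde B_{ij}^2}
{(n^{-1}\sum_i\tilde B_{ij}^2)^2}.
\end{equation}
The same $RK$ fits serve all biomarkers. We study the studentized errors
$t_j=\sqrt n(\hat\Psi_j-\Psi_j)/\hat\sigma_j$ under the following conditions,
in which $\epsilon>0$, $C_1<\infty$ and $\beta\in(0,1)$ do not depend on $n$.

\begin{assumption}\label{a:rand}
Randomization: $Y^{(a)}\perp A\mid W$ for $a=0,1$, and $g$ is known.
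\end{assumption}
\begin{assumption}\label{a:pos}
Positivity: $\epsilon\le g(W)\le1-\epsilon$.
\end{assumption}
\begin{assumption}\label{a:tail}
Tails and noise: $\E\exp(Y^2/C_1)\le2$, $\max_j\E\exp(B_j^2/C_1)\le2$, and
$\mathrm{Var}(Y\mid A,W)\ge\epsilon$.
\end{assumption}
\begin{assumption}\label{a:learn}
Bounded output: $|\bar Q_S|\le M$ for all $S$, where $M=M_n\ge1$.
\end{assumption}
\begin{assumption}\label{a:dep}
Weak dependence: Let $s\ge L^{1/\beta}$, and let $\Pi_1,\dots,\Pi_s$ be
monomials of degree one or two in pairwise disjoint sets of biomarkers. For
all $c_1,\dots,c_s\in[-1,1]$,
\[
\Prob\Big[\Big|\sum_{r=1}^sc_r(\Pi_r-\E\Pi_r)\Big|>s^{1-\beta}\Big]
\le\exp(-s^\beta).
\]
\end{assumption}

A\ref{a:rand} and A\ref{a:pos} hold by design in a randomized trial.
A\ref{a:learn} is the only condition on the learner, and truncating the
predictions enforces it. A\ref{a:dep} concerns the biomarkers alone and says
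nothing about how the outcome depends on them. Section~\ref{sec:ex} verifies
it for locally dependent biomarkers and for Gaussian biomarkers whose
correlations decay at any polynomial rate.

Let $Z\sim N(0,\Sigma)$ and $G(x)=\Prob[|Z_1|\ge x]$.

\begin{theorem}\label{thm:main}
There is an absolute constant $a\ge1$ with the following property. Suppose
that A\ref{a:rand}--A\ref{a:dep} hold and that
\begin{equation}\label{eq:growth}
L\le n^{\beta/(12a)},\qquad M^2K^4\log L=o(\log p),\qquad R\ge L^{2a}.
\end{equation}
Put $p_*=L^{8a/\beta}$. Then the following hold for every sequence of
learners.
\begin{enumerate}[label=(\alph*)]
\item The largest error satisfies
\[
\sup_{x\ge0}\Big|\Prob\Big[\max_{j\le p}|t_j|\le x\Big]
-\Prob\Big[\max_{j\le p}|Z_j|\le x\Big]\Big|\longrightarrow0.
\]
\item The exceedance counts satisfy
\[
\sup_{x\ge0:\;pG(x)\ge p_*}
\Big|\frac{\#\{j:|t_j|\ge x\}}{pG(x)}-1\Big|=o_P(1).
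\]
\item There is a nonrandom set of at most $p_*$ biomarkers outside of which
$t_j\overset{D}{\to}N(0,1)$, uniformly in $j$.
\item Uniformly over all $j\le p$,
\[
v_j(\bar Q_0)-o_P(1)\le\hat\sigma_j^2\le
\frac1{RK}\sum_{r=1}^R\sum_{k=1}^Kv_j(\bar Q_{S_{rk}})+o_P(1).
\]
\end{enumerate}
\end{theorem}

For fixed $K$ and $M$, the middle condition in \eqref{eq:growth} says that $p$
exceeds every power of $\log n$. In the regime $p\gtrsim n$ of
\citet{boileau2022}, it also allows $K$ and $M$ to diverge. No biomarker is
excluded from part (a), which therefore gives a band for the whole parameter
vector.

\begin{corollary}\label{cor:band}
Assume the conditions of Theorem~\ref{thm:main} and fix $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Let $\hat z$ be the $(1-\alpha)$-quantile of the largest absolute
coordinate of a $N(0,\hat\Sigma)$ vector, where $\hat\Sigma$ is the sample
correlation matrix of the biomarkers. Then $\hat z/\sqrt{2\log p}\to1$ in
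probability, and
\[
\Prob\big[\,|\hat\Psi_j-\Psi_j|\le\hat z\,\hat\sigma_j/\sqrt n
\text{ for all }j\le p\,\big]\longrightarrow1-\alpha.
\]
\item Apply the procedure of \citet{bh1995} at level $\alpha$ to the
$p$-values $G(\sqrt n|\hat\Psi_j|/\hat\sigma_j)$ for the hypotheses
$\Psi_j=0$. If $\hat k$ is the number of discoveries and $\mathrm{FDP}$ the
fraction that are false, then
$\mathrm{FDP}\cdot I(\hat k\ge p_*/\alpha)\le\alpha+o_P(1)$.
\end{enumerate}
\end{corollary}

Each training set has about $(1-1/K)n$ observations. By
Theorem~\ref{thm:main}(d), letting $K\to\infty$ therefore gives a variance no
larger than the benchmark \eqref{eq:oracle}, averaged over training samples of
size $(1-o(1))n$. To illustrate, suppose a learner achieves $v_j=10$ with fewer
than $0.8n$ training observations and $v_j=1$ with more. The best single split
has variance $5/n$, and the weighted martingale estimator about $3.6/n$. With
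$K\ge6$, the band of Corollary~\ref{cor:band} is built on a variance of at
most $(1+o_P(1))/n$.

\section{Examples}\label{sec:ex}

We first give two families of distributions that satisfy the dependence
assumption.

\begin{proposition}\label{prop:dep}
Under A\ref{a:tail}, each of the following implies A\ref{a:dep} for large $n$.
\begin{enumerate}[label=(\alph*)]
\item The biomarkers have a dependency graph of degree at most $L^b$, for a
fixed $b\ge0$.
\item The biomarkers are jointly Gaussian, and every $s\times s$ principal
submatrix of $\Sigma$ has operator norm at most $Cs^{1-b}$, for fixed $C$ and
$b\in(0,1)$. This is the case when $|\Sigma_{jk}|=O(|j-k|^{-b})$.
\end{enumerate}
\end{proposition}

Next we show that correlation between folds really does occur under our
assumptions. Let $n=2^d$, let $K$ be fixed, and let $R\ge L^{2a}$. Take
$g=1/2$, and let $Y$ be a random sign independent of $(W,A)$. Suppose that $d$
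independent random signs contained in $W$ divide the population into $n$
cells. The learner predicts $2A_l-1$ on a cell whose only training observation
is $O_l$, and predicts zero on all other cells.

\begin{proposition}\label{prop:fail}
For this learner the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $B$ consists of $p=n$ independent signs, the first $d$ of which
define the cells, then Theorem~\ref{thm:main} applies. The set in its part (c)
must contain at least $\log_2n$ biomarkers for large $n$.
\item If $B$ consists of the $n-1$ nonconstant products of the $d$ signs, then
$\Sigma$ is the identity and A\ref{a:rand}--A\ref{a:learn} hold. Yet no $t_j$
is asymptotically standard Normal, and parts (b) and (c) of
Theorem~\ref{thm:main} fail.
\end{enumerate}
\end{proposition}

The polylogarithmic size of the exceptional set is thus correct up to its
exponent. In the first example the simultaneous band is asymptotically exact
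although the Normal approximation behind $\log_2n$ of the individual intervals
fails. The second example shows that the theorem would be false if
A\ref{a:dep} were replaced by pairwise independence.

\section{Discussion}\label{sec:disc}

Testing many biomarkers usually calls for stronger conditions on the nuisance
estimators than testing one. Under weak dependence we find the opposite. A
learner that breaks the Normal approximation for a prespecified biomarker
cannot break it for the maximum, and the trial can serve as its own training
sample at no first-order cost.

The result has limits. It strengthens the randomized-trial case of the theorem
of \citet{boileau2022}, and does not address an unknown treatment mechanism.
It adds tail conditions and A\ref{a:dep}, which excludes a latent factor that
loads strongly on a fixed fraction of the biomarkers. The exponents in
\eqref{eq:growth} have not been optimized, and we have not studied
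finite-sample accuracy. Finally, the proof relies on averaging over
repetitions. We do not know whether Theorem~\ref{thm:main}(a) holds for $R=1$.

\section*{Appendix}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection{Proofs}\label{sec:proofs}

\textbf{Conventions.}
Throughout, $n$ is large and
\[
\eta=L^{-a},\qquad s=\lceil\eta^{-3/\beta}\rceil .
\]
By \eqref{eq:growth},
\begin{equation}\label{eq:sizes}
K,M\le L,\qquad n^{-1/2}\le\eta^6,\qquad 4s^2L^2\le n\eta^3,\qquad
6s\eta^{-4}\le p_*,\qquad\log s=o(\log p).
\end{equation}
The letter $c_0$ denotes absolute exponents that may change from line to line
and never depend on $a$. Only finitely many occur, and we take $a$ to exceed
all of them by $10$. Constants $C$ and $c$ may depend on $\epsilon$, $C_1$,
$\beta$ and $a$. We write $\|\cdot\|_q$ for the $L^q$ norm and $|\cdot|_2$,
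$|\cdot|_\infty$ for vector norms.

For a family of random variables, $\zeta\prec b$ means that
$\|\zeta\|_q\le C(qL)^{c_0}b$ for all $q\ge2$, uniformly over the family. Such
bounds may be added, multiplied and averaged. They pass to maxima over at most
$(np)^3$ indices, by using moments of order $qL$. By Markov's inequality, they
imply $|\zeta|\le L^{c_0}b$ with probability at least $1-1/(np)$.

Suppose that $\zeta_1,\zeta_2,\dots$ are independent and centered given some
$\sigma$-field. The Marcinkiewicz--Zygmund inequality states that
\begin{equation}\label{eq:mz}
\Big\|\sum_i\zeta_i\Big\|_q\le
C\sqrt q\,\Big\|\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big\|_q .
\end{equation}
If $\zeta_i\prec1$, a sum of $N$ such terms is therefore $\prec\sqrt N$. Also
$\sum_{i\le n}e_i\zeta_i\prec1$ for any unit vector $e$ that is measurable
with respect to the conditioning $\sigma$-field.

All claims depend only on the law of $O$. We may thus assume that $Y^{(0)}$,
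$Y^{(1)}$ and $A$ are independent given $W$. The potential outcomes are
sub-Gaussian by A\ref{a:pos} and A\ref{a:tail}. Let $\cG$ be generated by
$(W_i,Y_i^{(0)},Y_i^{(1)})_{i\le n}$. Given $\cG$, the $H_i$ are independent,
centered and bounded. Checking the cases $A=0$ and $A=1$ gives
\begin{equation}\label{eq:decomp}
\tilde T(O;\bar Q)-\bar\tau=\tau+H\{m-\mu(W)\},
\end{equation}
where
\[
\tau=Y^{(1)}-Y^{(0)}-\bar\tau,\qquad m=(1-g)Y^{(1)}+gY^{(0)},\qquad
\mu=(1-g)\bar Q(1,\cdot)+g\bar Q(0,\cdot).
\]
Put $\vartheta_0^2=\E\tau^2$ and
$\vartheta_j^2=\E[(\tau-\Psi_jB_j)^2B_j^2]$. These are bounded by $C$.

\medskip\noindent\textbf{Averaging over partitions.}
Let $\gamma=1-\sqrt{1-1/K}$, so that $\gamma\ge1/(2K)$. Let $U,U',U''$ be
independent random sets, each containing every $i\le n$ independently with
probability $1-\gamma$. The symbol $\Av$ averages over these sets with the
data held fixed. For a given $U$, let $\bar Q_U^*$ be the average of
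$\bar Q_{U\cap U''}$ over $U''$. It depends only on $(O_i)_{i\in U}$. Let
$\mu_U$ be the corresponding function in \eqref{eq:decomp}, and let
$T_{i,U}=\tilde T(O_i;\bar Q^*_U)-\bar\tau$. Define
\begin{gather*}
T_i(U)=I(i\notin U)\,T_{i,U},\qquad
\xi_{ij}(U)=I(i\notin U)(T_{i,U}-\Psi_jB_{ij})B_{ij},\\
\bar T_i=\Av T_{i,U\setminus\{i\}}=\gamma^{-1}\Av T_i(U),\qquad
\xi_{ij}=(\bar T_i-\Psi_jB_{ij})B_{ij}=\gamma^{-1}\Av\xi_{ij}(U),\\
X_j=\frac1{\sqrt n}\sum_i\xi_{ij},\qquad
\Omega_{jk}=\frac1n\sum_i\xi_{ij}\xi_{ik},\qquad
\nu=\frac1n\sum_i\bar T_i^2 .
\end{gather*}
The set $(U\cap U'')\setminus\{i\}$ has the law of $S_{r,k(r,i)}$. Hence
$\bar T_i$ is the conditional mean of $\hat T_i-\bar\tau$ given the data. Each
$\xi_{ij}$ has mean zero given all observations other than $O_i$. Clearly
$\bar T_i,\xi_{ij}\prec1$, and applying \eqref{eq:mz} for each fixed $U$ gives
$X_j\prec1$.

\begin{lemma}\label{lem:reduce}
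There is a constant $c_1>0$ such that, with probability $1-O(1/(np))$, for all
$j$,
\[
|\sqrt n(\hat\Psi_j-\Psi_j)-X_j|+|\hat\sigma_j^2-\Omega_{jj}|\le L^{c_0}\eta,
\qquad\Omega_{jj}\ge\vartheta_j^2+c_1,\qquad\nu\ge\vartheta_0^2+c_1 .
\]
Moreover, Theorem~\ref{thm:main}(d) holds. Neither claim uses A\ref{a:dep}.
\end{lemma}

\begin{proof}
Let $\hat\xi_{ij}=(\hat T_i-\bar\tau-\Psi_jB_{ij})B_{ij}$. The statistic
$n^{-1/2}\sum_i\hat\xi_{ij}$ is an average of $R$ terms, one per repetition.
Each term is $\prec1$, by \eqref{eq:mz} applied to each fold. Given the data,
the terms are independent with mean $X_j$. So \eqref{eq:mz} gives
\[
n^{-1/2}\sum_i\hat\xi_{ij}-X_j\prec R^{-1/2}\le\eta,
\]
and in the same way $\hat T_i-\bar\tau-\bar T_i\prec\eta$. The quantities
$\hat\tau-\bar\tau$, $n^{-1}\sum_iB_{ij}$ and $n^{-1}\sum_iB_{ij}^2-1$ are all
$\prec n^{-1/2}$. Substituting these bounds in \eqref{eq:est} proves the first
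inequality.

Let $\xi^0_{ij}=\{\tilde T(O_i;\bar Q_0)-\bar\tau-\Psi_jB_{ij}\}B_{ij}$ and
$\mu_0(W)=\E[m\mid W]$. For $i\notin U$,
\[
\xi_{ij}(U)-\xi^0_{ij}=H_iB_{ij}(\mu_0-\mu_U)(W_i).
\]
The product of this difference with $\xi_{ij}^0$ is centered given
$(O_l)_{l\in U}$. Indeed, $H$ is centered given $(W,Y^{(0)},Y^{(1)})$, and
$m-\mu_0(W)$ is centered given $(W,A)$. By \eqref{eq:mz}, the right side of
\[
\Omega_{jj}\ge\frac1n\sum_i(\xi_{ij}^0)^2
+\frac2n\sum_i(\xi_{ij}-\xi_{ij}^0)\xi_{ij}^0
\]
differs from $v_j(\bar Q_0)$ by a term $\prec n^{-1/2}$. Since $|H|\ge1$ and
$\mathrm{Var}(m\mid W)\ge\epsilon/2$,
\[
v_j(\bar Q_0)=\vartheta_j^2+\E[B_j^2H^2\{m-\mu_0(W)\}^2]
\ge\vartheta_j^2+\epsilon/2 .
\]
This proves the bound on $\Omega_{jj}$ with $c_1=\epsilon/4$, and also the
lower bound in (d). Replacing $B_j$ by $1$ and $\Psi_j$ by $0$ proves the
bound on $\nu$.

Finally, by Jensen's inequality, $n^{-1}\sum_i\hat\xi_{ij}^2$ is at most the
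average over repetitions of the same quantity computed from one repetition.
By \eqref{eq:mz}, fold $k$ of repetition $r$ contributes
$v_j(\bar Q_{S_{rk}})/K$ up to a term $\prec n^{-1/2}$. The upper bound in (d)
follows.
\end{proof}

\noindent\textbf{Consequences of weak dependence.}
We have $s^{-\beta}\le\eta^3$. By A\ref{a:dep}, the bounded fourth moments of
the monomials, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:l2}
\Big\|\frac1s\sum_{r\le s}c_r(\Pi_r-\E\Pi_r)\Big\|_2\le2\eta^3 .
\end{equation}
Let $\|\zeta\|_2\le C$. Choosing the $c_r$ as signs in \eqref{eq:l2} shows that
\begin{equation}\label{eq:few}
\#\{j:|\E[\zeta B_j]|>\eta\}<s,\qquad
\#\{j:|\E[\zeta(B_j^2-1)]|>\eta\}<s .
\end{equation}
The next lemma gives sample versions of \eqref{eq:few}. They hold for all
coefficients at once, so the coefficients may depend on the data.

\begin{lemma}\label{lem:design}
There is an event $\cD\in\cG$, of probability $1-O(1/(np))$, on which all
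$|B_{ij}|$, $|Y_i^{(0)}|$ and $|Y_i^{(1)}|$ are at most $L$, on which
$\max_jn^{-1}\sum_iB_{ij}^2(1+m_i^2)\le C$, and on which the following hold
with $b=1/(8\eta)$.
\begin{enumerate}[label=(\roman*)]
\item For every vector $e$ with $|e|_\infty\le b$, we have
$|n^{-1}\sum_ie_i(B_{ij}B_{ik}-\Sigma_{jk})|\le\eta$ for all $j,k$ outside some
set of size at most $2s$.
\item For every matrix $e$ with zero diagonal, $\max|e_{il}|\le b$ and
$\sum|e_{il}|\le bn$, we have $|n^{-1}\sum_{i,l}e_{il}B_{ik}B_{lj}|\le\eta$ for
all $j,k$ outside some set of size at most $2s$.
\item For every matrix $e$ with $\sum e_{il}^2\le bn$, we have
$|eB_{\cdot j}|_2\le\eta n$ for all but at most $s$ indices $j$. Here
$B_{\cdot j}=(B_{lj})_{l\le n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two properties follow from A\ref{a:tail} and \eqref{eq:mz}. So does
the bound $\max_{j,k}|n^{-1}\sum_iB_{ij}B_{ik}-\Sigma_{jk}|\le\eta^3$, which we
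include in $\cD$.

(i) There are at most $(4p^2)^s$ choices of $s$ disjoint monomials and signs
$c_r$. For a given choice, call observation $i$ bad if
$|s^{-1}\sum_rc_r(\Pi_r-\E\Pi_r)|>\eta^3$ at that observation. The probability
that some choice has $s$ bad observations is at most
$(4p^2ne^{-s^\beta})^s\le1/(np)$. We exclude this event.

Suppose that the inequality in (i) fails for $s$ pairs $(j_r,k_r)$ whose index
sets $\{j_r,k_r\}$ are disjoint, with $j_r=k_r$ allowed. Averaging over these
pairs with suitable signs and using \eqref{eq:sizes} gives
\[
\eta<b\{\eta^3+s(L^2+1)/n\}\le2b\eta^3,
\]
which is false. A maximal disjoint family of violating pairs therefore has
fewer than $s$ members. Its indices form the required set.

(ii) Fix $s$ disjoint pairs and signs. Join two observations $i\ne l$, both
with all biomarkers bounded by $L$, if
\[
\Big|s^{-1}\sum_rc_rB_{ik_r}B_{lj_r}\Big|>L\eta^3
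\]
or if this holds with $i$ and $l$ exchanged. Given one endpoint, an edge has
probability at most $2e^{-s^\beta}$ by A\ref{a:dep}. The vertices of a forest
can be ordered so that each has at most one earlier neighbor. Hence a given
forest with $s$ edges is present with probability at most
$(2e^{-s^\beta})^s$. There are at most $n^{2s}$ such forests. Outside an event
of probability $(8p^2n^2e^{-s^\beta})^s\le1/(np)$, none is present for any
choice of pairs and signs.

Each graph then has fewer than $2s$ non-isolated vertices, and so fewer than
$4s^2$ ordered edges. If $s$ disjoint pairs violated (ii), averaging would give
\[
\eta<b(L\eta^3+4s^2L^2/n)\le b(L+1)\eta^3,
\]
which is false. We conclude as in (i).

(iii) Let $E$ be a set of $s$ indices. By \eqref{eq:l2},
$\sum_{k\in E}|\Sigma_{jk}|\le2s\eta^3$ for every $j$. The Gram matrix of the
columns $(B_{\cdot j})_{j\in E}$ thus has operator norm at most $3ns\eta^3$.
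Therefore $\sum_{j\in E}|eB_{\cdot j}|_2^2\le3bn^2s\eta^3<s\eta^2n^2$, and not
every $j\in E$ can violate (iii).
\end{proof}

\noindent\textbf{Deleting one observation.}
For $i\notin U$ and $l\in U$, put
$d_{il}(U)=(\mu_{U\setminus\{l\}}-\mu_U)(W_i)$. For all other $i$ and $l$, put
$d_{il}(U)=0$. Then
\begin{equation}\label{eq:bag}
\sum_ld_{il}(U)^2\le2KM^2 .
\end{equation}
This is the bound of \citet{soloff2024}, and we include its short proof. Fix
$U$ and write $\mu_U(W_i)$ as the mean of a function $F(U'')$ with $|F|\le M$.
The variables
$\chi_l=\{I(l\in U'')-(1-\gamma)\}/\sqrt{\gamma(1-\gamma)}$ are orthonormal.
Moreover,
\[
d_{il}(U)=\Av[F\mid l\notin U'']-\Av F=-\sqrt{(1-\gamma)/\gamma}\;\Av[F\chi_l],
\]
where only $U''$ is averaged. Bessel's inequality gives \eqref{eq:bag}.

Set $D_{ii}=0$ and, for $i\ne l$,
\[
D_{il}=\bar T_i-\Av T_{i,U\setminus\{i,l\}}=\gamma^{-1}H_i\,\Av d_{il}(U).
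\]
By \eqref{eq:bag}, $\sum_lD_{il}^2\prec1$. The statistics
\[
X_k^{(l)}=\frac1{\sqrt n}\sum_{i\ne l}(\xi_{ik}-B_{ik}D_{il}),\qquad
\nu^{(l)}=\frac1n\sum_{i\ne l}(\bar T_i-D_{il})^2
\]
do not involve $O_l$. Write $\Delta_lX=X-X^{(l)}$ and
$\Delta_l\nu=\nu-\nu^{(l)}$, so that
\begin{equation}\label{eq:delta}
\Delta_lX_k=\frac1{\sqrt n}\Big(\xi_{lk}+\sum_iB_{ik}D_{il}\Big),\qquad
\Delta_l\nu=\frac1n\Big(\bar T_l^2+\sum_i(2\bar T_iD_{il}-D_{il}^2)\Big).
\end{equation}
Stein's method will produce the two arrays
\[
\Gamma_{jk}=\frac1{\sqrt n}\sum_l\xi_{lj}\Delta_lX_k,\qquad
\Theta_j=\frac1{\sqrt n}\sum_l\xi_{lj}\Delta_l\nu .
\]
Let $\cF(U,U')$ be generated by $\cG$ and $(A_i)_{i\in U\cup U'}$.

\begin{lemma}\label{lem:kernel}
We have $\sum_l\{|\Delta_lX|_\infty^2+(\Delta_l\nu)^2\}\prec1$ and
$\Gamma_{jk},\Theta_j\prec1$. Further, there are $\cF(U,U')$-measurable sets
$\cE(U,U')$ of at most $6s$ biomarkers with the following property. If
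\[
\pi_j=\Av\,I\{j\in\cE(U,U')\},\qquad\cJ=\{j:\pi_j>\eta^2\},
\]
then $|\cJ|\le6s\eta^{-2}$ and
\begin{equation}\label{eq:kernel}
\Big\|\max_{j,k\notin\cJ}\big(|\Gamma_{jk}-\nu\Sigma_{jk}|
+|\Omega_{jk}-\nu\Sigma_{jk}|+|\Theta_j|\big)\Big\|_2\le L^{c_0}\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $U$ and condition on $\cG$ and $(A_i)_{i\in U}$. By \eqref{eq:mz}, there
is a variable $\zeta(U)\prec1$ such that, for all $k$ and $l$,
\[
\Big|\sum_iH_iB_{ik}d_{il}(U)\Big|\le\zeta(U)\,|d_{\cdot l}(U)|_2 .
\]
Jensen's inequality and \eqref{eq:bag} now give
$\sum_l\max_k(\sum_iB_{ik}D_{il})^2\prec n$. Hence
$\sum_l|\Delta_lX|_\infty^2\prec1$. The bound $\sum_l(\Delta_l\nu)^2\prec1$
follows from \eqref{eq:delta}, the Cauchy--Schwarz inequality and
$\sum_{i,l}D_{il}^2\prec n$. Another application of Cauchy--Schwarz gives
$\Gamma_{jk},\Theta_j\prec1$.

For fixed $(U,U')$, write $\cF=\cF(U,U')$ and define
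\begin{align*}
\Lambda^0_{jk}&=\frac1n\sum_i\E[T_i(U)T_i(U')\mid\cF]\,
(B_{ij}B_{ik}-\Sigma_{jk}),\\
\Lambda^1_{jk}&=\frac1n\sum_{i,l}H_iH_l\,d_{il}(U)\,d_{li}(U')\,B_{ik}B_{lj},\\
w_{ij}&=\sum_ld_{il}(U)\,\xi_{lj}(U'),\qquad\lambda_j=|w_{\cdot j}|_2/n .
\end{align*}
All of these are $\cF$-measurable. This is because $d_{il}(U)\ne0$ forces
$l\in U$, and $d_{li}(U')\ne0$ forces $i\in U'$. We now express the three
errors in \eqref{eq:kernel} through them.

First, $\Omega_{jk}-\nu\Sigma_{jk}$ equals
\[
\gamma^{-2}\,\Av\,\frac1n\sum_iT_i(U)T_i(U')(B_{ij}B_{ik}-\Sigma_{jk})
\]
plus $|\Psi_j|+|\Psi_k|$ times a variable that is $\prec1$. Only indices
$i\notin U\cup U'$ contribute to the sum, and their terms are independent
given $\cF$. By \eqref{eq:mz}, the quantity under $\Av$ differs from
$\Lambda^0_{jk}$ by a term $\prec n^{-1/2}$.

Second, $\Gamma_{jk}-\Omega_{jk}=n^{-1}\sum_{i\ne l}B_{ik}D_{il}\xi_{lj}$. For
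$i\ne l$,
\[
\xi_{lj}=B_{lj}D_{li}+\gamma^{-2}\Av\big[I(i\notin U')\,\xi_{lj}(U')\big].
\]
Since $U$ and $U'$ are independent, it follows that
\[
\Gamma_{jk}-\Omega_{jk}=\gamma^{-2}\Av\Lambda^1_{jk}
+\gamma^{-3}\Av\,\frac1n\sum_{i\notin U\cup U'}H_iB_{ik}w_{ij}.
\]
By \eqref{eq:mz}, applied given $\cF$, the last quantity under $\Av$ is
$\lambda_j$ times a variable that is $\prec1$.

Third, by \eqref{eq:delta} and $\sum_{i,l}D_{il}^2\prec n$, the variable
$\Theta_j$ differs by a term $\prec n^{-1/2}$ from
\[
2n^{-3/2}\sum_{i,l}\bar T_iD_{il}\xi_{lj}
=2\gamma^{-2}\Av\,n^{-3/2}\sum_i\bar T_iH_iw_{ij}.
\]
This is at most $C\gamma^{-2}\max_i|\bar T_i|\,\Av\lambda_j$ in absolute value.

Consequently there are variables $\zeta(U,U')\prec1$, not depending on $j$ or
$k$, such that the sum of the three errors in \eqref{eq:kernel} is at most
$\Av[\zeta(U,U')\rho_{jk}(U,U')]$, where
\[
\rho_{jk}=|\Lambda_{jk}^0|+|\Lambda^1_{jk}|+\lambda_j
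+|\Psi_j|+|\Psi_k|+n^{-1/2}.
\]

On $\cD$, inequality \eqref{eq:bag} gives $\rho_{jk}\le L^{c_0}$ for all $j$
and $k$. It also shows that the coefficients
\[
\E[T_i(U)T_i(U')\mid\cF],\qquad H_iH_ld_{il}(U)d_{li}(U'),\qquad
d_{il}(U)T_l(U')
\]
satisfy the hypotheses of parts (i), (ii) and (iii) of Lemma~\ref{lem:design},
respectively, because $L^{c_0}\le b$. Let $\cE(U,U')$ be the union of the three
resulting sets, each selected by a fixed rule, and of $\{j:|\Psi_j|>\eta\}$.
By \eqref{eq:few} it has at most $6s$ elements. Off $\cD$, let it be empty.

On $\cD$, the part of $w_{\cdot j}$ that involves $\Psi_j$ has norm at most
$L^{c_0}|\Psi_j|n$. So $\rho_{jk}\le L^{c_0}\eta$ whenever
$j,k\notin\cE(U,U')$. By Cauchy--Schwarz, on $\cD$,
\[
\Av[\zeta\rho_{jk}]\le
(\Av\zeta^2)^{1/2}L^{c_0}\big(\eta+\sqrt{\pi_j+\pi_k}\big).
\]
This bounds the contribution of $\cD$ to \eqref{eq:kernel}. Its complement has
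probability $O(\eta^{12})$ and the errors are $\prec1$, so its contribution is
smaller. Finally, $\sum_j\pi_j\le6s$ gives the bound on $|\cJ|$.
\end{proof}

\noindent\textbf{Exceptional biomarkers do not attain the maximum.}
The set $\cJ$ is small, but it depends on the data. We show that it lies, with
high probability, in a slightly larger set that does not depend on the
treatment assignments.

We use the general hypercontractivity theorem \citep[Chapter~10]{odonnell2014}.
Consider a product of two-point probability spaces whose atoms have mass at
least $\epsilon$. Let $\mathcal T_\varrho$ multiply the Fourier coefficient of
each set $S$ by $\varrho^{|S|}$. For $q>2$, the theorem states that
\begin{equation}\label{eq:hyper}
\|\mathcal T_\varrho F\|_q\le\|F\|_2\quad\text{whenever}\quad
0\le\varrho\le(q-1)^{-1/2}\epsilon^{1/2-1/q}.
\end{equation}

Fix a bounded function $\omega$ on $[0,\infty)$ that has two bounded
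continuous derivatives and satisfies $\omega(v)=v^{-1/2}$ for $v\ge c_1$. Put
$\tilde t=\omega(\nu)X$, and take $Z$ independent of everything else.

\begin{lemma}\label{lem:small}
There is a constant $\kappa\in(0,1)$ such that, with
$x_0=(1-\kappa)\sqrt{2\log p}$,
\[
\Prob\big[\,|t_j|\le x_0\text{ and }|\tilde t_j|+|Z_j|\le x_0
\text{ for all }j\in\cJ\,\big]\ge1-C\eta^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\cG$, and regard $\pi_j$ as a function of $(A_1,\dots,A_n)$. Put
$\varrho^2=1-\gamma^2$, which is the probability that a given index lies in
$U\cup U'$. The Fourier coefficient of $F_{U,U'}=I\{j\in\cE(U,U')\}$ at $S$
vanishes unless $S\subset U\cup U'$. By Cauchy--Schwarz,
\[
\hat\pi_j(S)^2\le\varrho^{2|S|}\,\Av\big[\hat F_{U,U'}(S)^2\big].
\]
Thus $\pi_j=\mathcal T_\varrho F$ for a function $F$ with
$\E[F^2\mid\cG]\le\E[\pi_j\mid\cG]$.

Let $\delta=\gamma^2/\{1+\log(1/\epsilon)\}$. Then
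$(1+\delta)^{-1}\epsilon^{\delta/(2+\delta)}\ge e^{-\gamma^2}\ge\varrho^2$, so
\eqref{eq:hyper} applies with $q=2+\delta$. It gives
\[
\E[\pi_j^{2+\delta}\mid\cG]\le\E[\pi_j\mid\cG]^{1+\delta/2}.
\]
Set $\theta=\{\eta^8/(6s)\}^{2/\delta}$ and
$\cJ^*=\{j:\E[\pi_j\mid\cG]>\theta\}$. This set is $\cG$-measurable, and
$|\cJ^*|\le6s/\theta\le\exp(CK^2\log L)$. By Markov's inequality,
\begin{equation}\label{eq:contain}
\Prob[\cJ\not\subset\cJ^*\mid\cG]
\le\eta^{-6}\theta^{\delta/2}\sum_j\E[\pi_j\mid\cG]\le\eta^2 .
\end{equation}

By \eqref{eq:decomp}, $X_j=X_j'+X_j''$, where
\[
X_j'=\frac1{\sqrt n}\sum_i(\tau_i-\Psi_jB_{ij})B_{ij},\qquad
X_j''=\Av\,\frac1{\gamma\sqrt n}\sum_{i\notin U}H_iB_{ij}\{m_i-\mu_U(W_i)\}.
\]
Apply Jensen's inequality over $U$, and then Hoeffding's lemma given $\cG$ and
$(A_i)_{i\in U}$. On $\cD$ this yields
$\E[e^{\lambda X_j''}\mid\cG]\le\exp(C\lambda^2K^2M^2)$ for all $\lambda$. A
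union bound and \eqref{eq:growth} show that, with probability $1-O(\eta^2)$,
\begin{equation}\label{eq:apart}
\max_{j\in\cJ^*}|X_j''|\le CMK^2\sqrt{\log L}=o(\sqrt{\log p}).
\end{equation}
Since $Z$ is independent of $\cJ$, we likewise have
$\max_{j\in\cJ}|Z_j|\le C\sqrt{\log L}$ with probability $1-O(\eta^2)$.

The summands of $X_j'$ are independent, centered and sub-exponential. Hence
\[
\log\E e^{\lambda X_j'}\le\lambda^2\vartheta_j^2/2+C|\lambda|^3/\sqrt n
\qquad\text{for }|\lambda|\le c\sqrt n .
\]
Chernoff's bound then gives
$\Prob[|X_j'|>(\vartheta_j+o(1))\sqrt{2y}]\le2e^{-y}$, uniformly in $j$ and in
$y\le2L$. By \eqref{eq:few} with $\zeta=\tau$ and $\zeta=\tau^2$, we have
$\vartheta_j^2=\vartheta_0^2+O(\eta)$ outside a nonrandom set of at most $2s$
indices. Take $y=\log(2s/\eta^2)=o(\log p)$ on that set and $y=\log(p/\eta^2)$
off it. With probability $1-O(\eta^2)$, for all $j$,
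\begin{equation}\label{eq:taupart}
|X_j'|\le\{\min(\vartheta_j,\vartheta_0)+o(1)\}\sqrt{2\log p}.
\end{equation}

Combine \eqref{eq:contain}--\eqref{eq:taupart} with Lemma~\ref{lem:reduce}.
With probability $1-O(\eta^2)$, every $j\in\cJ$ satisfies
\[
\frac{|t_j|}{\sqrt{2\log p}}\le
\frac{\vartheta_j}{(\vartheta_j^2+c_1)^{1/2}}+o(1),\qquad
\frac{|\tilde t_j|+|Z_j|}{\sqrt{2\log p}}\le
\frac{\vartheta_0}{(\vartheta_0^2+c_1)^{1/2}}+o(1).
\]
Both right sides stay bounded away from one because
$\vartheta_j,\vartheta_0\le C$.
\end{proof}

\noindent\textbf{Gaussian interpolation.}
For $u\in[0,1]$, write $Z(u)=\sqrt u\,\tilde t+\sqrt{1-u}\,Z$.

\begin{lemma}\label{lem:stein}
Let $f\in C^3(\mathbb R^p)$ be bounded. Suppose that, for each of the orders
$1$, $2$ and $3$, the absolute values of its partial derivatives sum to at
most $L^{10}$ everywhere. Put
$f_\cJ=\sum_{j\in\cJ}(|\partial_jf|+\sum_k|\partial_j\partial_kf|)$. Then
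\[
|\E f(\tilde t)-\E f(Z)|\le
L^{c_0}\Big(\eta+\sup_u\|f_\cJ(Z(u))\|_2\Big).
\]
\end{lemma}

\begin{proof}
Fix $u\in(0,1)$ and let
\[
F_j(x,v)=\omega(v)\,(\partial_jf)\big(\sqrt u\,\omega(v)x+\sqrt{1-u}\,Z\big).
\]
Gaussian integration by parts gives
\begin{equation}\label{eq:deriv}
\frac{d}{du}\E f(Z(u))=\frac1{2\sqrt u}\sum_j\E[X_jF_j(X,\nu)]
-\frac12\sum_{j,k}\Sigma_{jk}\E[\partial_j\partial_kf(Z(u))].
\end{equation}
The variable $\xi_{lj}$ is centered given $Z$ and all observations other than
$O_l$. Therefore
\[
\sum_j\E[X_jF_j(X,\nu)]=\frac1{\sqrt n}\sum_{l,j}
\E\big[\xi_{lj}\{F_j(X,\nu)-F_j(X^{(l)},\nu^{(l)})\}\big].
\]
Expand to first order around $(X,\nu)$. The absolute values of the second
derivatives of the $F_j$, summed over $j$ and over both directions, are at
most $CL^{10}(1+|x|_\infty)^2$. On the segments involved, $|x|_\infty\prec1$.
The total remainder is thus
\[
n^{-1/2}\sum_l\{|\Delta_lX|_\infty^2+(\Delta_l\nu)^2\}
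\]
times a variable that is $\prec1$. By Lemma~\ref{lem:kernel}, its expectation
is $O(L^{c_0}n^{-1/2})$. Hence \eqref{eq:deriv} equals
\[
\frac12\sum_{j,k}\E\big[\{\omega(\nu)^2\Gamma_{jk}-\Sigma_{jk}\}
\partial_j\partial_kf(Z(u))\big]
+\frac1{2\sqrt u}\Big\{\sum_j\E[\Theta_j\,\partial_vF_j(X,\nu)]
+O(L^{c_0}n^{-1/2})\Big\}.
\]
Here
\[
|\partial_vF_j(X,\nu)|\le C(1+|X|_\infty)
\Big(|\partial_jf|+\sum_k|\partial_j\partial_kf|\Big)(Z(u)),
\]
and $\omega(\nu)^2\nu=1$ outside an event of probability $O(1/(np))$.

By \eqref{eq:kernel} and Cauchy--Schwarz, the terms with no index in $\cJ$
contribute at most $L^{c_0}\eta/\sqrt u$. In the second sum, only the index
$j$ matters for this classification. Because $\Gamma_{jk},\Theta_j\prec1$, the
remaining terms contribute at most $L^{c_0}\|f_\cJ(Z(u))\|_2/\sqrt u$.
Integrating over $u$ completes the proof.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}: Gaussian approximation for arbitrary
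learners.}

\begin{proof}
Part (d) was proved in Lemma~\ref{lem:reduce}. That lemma, \eqref{eq:kernel}
and $|X|_\infty\prec1$ also give
\begin{equation}\label{eq:close}
\Prob\Big[\max_{j\notin\cJ}|t_j-\tilde t_j|\le1/L\Big]\longrightarrow1 .
\end{equation}

\emph{Test functions.} For $z\in\mathbb R^p$, let
$N_z(x)=\#\{j:|z_j|\ge x\}$. Fix $x\ge0$ and $h\ge1$. With
$\ell=\lceil L\rceil+3$, set
\[
\phi(z_j)=1-\exp(-y^\ell),\qquad y=L(|z_j|-x)_+ .
\]
Then $|\phi^{(i)}|\le CL^{2i}(\phi+1/p)$ for $i=1,2,3$. To see this, use
$y^{\ell-3}\le1/p$ when $y\le1/e$, use $y^{\ell-3}\le2e^3\phi$ when
$1/e\le y\le1$, and use $\phi\ge1/2$ when $y\ge1$.

Let $\chi$ increase smoothly from $0$ to $1$ on $[1-2/L,1-1/L]$, be constant
on either side, and satisfy $|\chi^{(i)}|\le CL^i$. Define
\[
f(z)=\chi\Big(h^{-1}\sum_j\phi(z_j)\Big).
\]
The derivatives of $f$ vanish unless $\sum_j\phi(z_j)\le h$. Their absolute
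values therefore sum to at most $CL^9$ in each order up to three. Also
\[
I\{N_z(x+2/L)\ge h\}\le f(z)\le I\{N_z(x)\ge(1-2/L)h\}.
\]

If $x\ge x_0$, then $f_\cJ(Z(u))=0$ for all $u$ on the event of
Lemma~\ref{lem:small}. If instead $h\ge h_0:=s\eta^{-3}$, then
$f_\cJ\le CL^6|\cJ|/h\le CL^6\eta$ everywhere. In either case,
Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:compare}
\Prob[N_{\tilde t}(x+2/L)\ge h]\le\Prob[N_Z(x)\ge(1-2/L)h]+L^{c_0}\eta,
\end{equation}
and the same inequality with $\tilde t$ and $Z$ exchanged.

\emph{Part (a).} Nazarov's inequality \citep[Lemma~A.1]{cck2017} implies that
$|Z|_\infty$ falls in any interval of length $b$ with probability at most
$Cb\sqrt{\log p}$. By \eqref{eq:close} and Lemma~\ref{lem:small}, the variables
$\max(x_0,|t|_\infty)$ and $\max(x_0,|\tilde t|_\infty)$ differ by at most
$1/L$ with probability tending to one. Taking $h=1$ in \eqref{eq:compare} thus
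proves (a) uniformly over $x\ge x_0+1$.

By \eqref{eq:few} with $\zeta=B_k$, each row of $\Sigma$ has fewer than $s$
entries that exceed $\eta$ in absolute value. So at least $p/s$ coordinates of
$Z$ have all pairwise correlations at most $\eta$. Slepian's inequality
compares these coordinates with an equicorrelated vector, and gives
\begin{equation}\label{eq:gmax}
|Z|_\infty\ge(1-o_P(1))\sqrt{2\log p}.
\end{equation}
Both distribution functions in (a) therefore tend to zero at $x_0+1$.
Monotonicity covers all smaller $x$.

\emph{Part (b).} Consider $x$ with $pG(x)\ge h_0$. Then $x\le\sqrt{2L}$, so
moving $x$ by $O(1/L)$ changes $G(x)$ by a factor $1+o(1)$. Gaussian
hypercontractivity \citep[Chapter~11]{odonnell2014} gives
\[
\Prob[|Z_j|\ge x,\,|Z_k|\ge x]\le G(x)^{2/(1+|\Sigma_{jk}|)} .
\]
Use this bound when $|\Sigma_{jk}|\le\eta$, and the bound $G(x)$ otherwise.
Then
\[
\frac{\mathrm{Var}\,N_Z(x)}{\{pG(x)\}^2}
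\le\frac{s}{pG(x)}+p^{2\eta}-1\le CL\eta .
\]
Fix $b\in(0,1/2)$. Apply Chebyshev's inequality and both versions of
\eqref{eq:compare}, with $h=(1\pm b)pG(x)$. For every $x$ with
$pG(x)\ge4h_0$, we obtain
\[
\Prob\big[\,|N_{\tilde t}(x)-pG(x)|>2b\,pG(x)\big]\le L^{c_0}\eta .
\]
When $x<2/L$, the upper deviation is impossible because $N_{\tilde t}\le p$.

Take a union bound over the $O(L^2)$ multiples of $1/L$ in this range, and use
monotonicity between them. This proves (b) for $\tilde t$, on the larger range
$pG(x)\ge5h_0$. By \eqref{eq:close}, passing to $t$ moves every coordinate
outside $\cJ$ by at most $1/L$. Since $|\cJ|=o(p_*)$, part (b) follows.

\emph{Part (c).} We have $\E|\cJ|\le6s\eta^{-2}$. Hence at most
$6s\eta^{-4}\le p_*$ indices satisfy $\Prob[j\in\cJ]>\eta^2$. For any other
$j$, apply Lemma~\ref{lem:stein} with $f(z)=f_0(z_j)$, where $f_0$ is a fixed
smooth function of compact support. This gives
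$|\E f_0(\tilde t_j)-\E f_0(Z_j)|\le L^{c_0}\eta$. By \eqref{eq:close}, $t_j$
converges in distribution to $N(0,1)$ along every sequence of such indices.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:band}: Simultaneous band and false
discoveries.}

\begin{proof}
(a) By \eqref{eq:mz},
$\Delta=\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le L^{c_0}n^{-1/2}$ with
probability tending to one. Theorem~2 of \citet{cck2015} bounds the Kolmogorov
distance between the two Gaussian maxima by
$C\Delta^{1/3}\{1\vee\log(2p/\Delta)\}^{2/3}$, which is $o_P(1)$. So, for each
small $b>0$, $\hat z$ lies between the $(1-\alpha-b)$- and
$(1-\alpha+b)$-quantiles of $|Z|_\infty$ with probability tending to one.
Theorem~\ref{thm:main}(a) gives the coverage. The limit of
$\hat z/\sqrt{2\log p}$ follows from \eqref{eq:gmax} and a union bound.

(b) The procedure rejects when $\sqrt n|\hat\Psi_j|/\hat\sigma_j\ge\hat x$,
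where $pG(\hat x)=\alpha\hat k$. Each false discovery has $|t_j|\ge\hat x$. If
$\alpha\hat k\ge p_*$, Theorem~\ref{thm:main}(b) bounds their number by
$(1+o_P(1))\alpha\hat k$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:dep}: Sufficient conditions for weak
dependence.}

\begin{proof}
Here $s$ is any integer allowed in A\ref{a:dep}.

(a) Take $\beta=1/(4+2b)$. The monomials split into at most
$2L^b+1\le3s^{b\beta}$ classes of independent sub-exponential variables. Apply
Bernstein's inequality in each class. The probability in A\ref{a:dep} is then
at most
\[
6s^{b\beta}\exp(-cs^{1-2\beta-2b\beta})=6s^{b\beta}\exp(-cs^{2\beta}).
\]

(b) Take $\beta=b/4$, and let $\Sigma_E$ be the correlation matrix of the at
most $2s$ biomarkers involved. The linear terms form a Gaussian variable with
variance $O(s^{2-b})$. The quadratic terms form a quadratic form whose
symmetric matrix $F$ has operator norm at most one. The matrix
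$\Sigma_E^{1/2}F\Sigma_E^{1/2}$ has operator norm $O(s^{1-b})$, and its squared
Frobenius norm is at most $\mathrm{tr}\,\Sigma_E^2=O(s^{2-b})$. The
Hanson--Wright inequality bounds the probability in A\ref{a:dep} by
$4\exp(-cs^{b-2\beta})=4\exp(-cs^{2\beta})$.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:fail}: Failure of marginal normality.}

\begin{proof}
In both examples $\bar\tau=0$, $\Psi_j=0$ and $\Omega_{jj}=\nu\le16$. Let
$e_i=2A_i-1$, and let $N_i$ be the number of observations in the cell of
$O_i$. Then
\[
\bar T_i=2e_i\Big\{Y_i-(1-1/K)K^{-(N_i-2)}\sum_le_l\Big\},
\]
where the sum runs over the other observations in that cell.

Suppose that $B_j$ is constant on cells. Given all covariates,
$\xi_{1j}\xi_{2j}$ has mean $4(1-1/K)^2K^{-2(N_1-2)}$ if $O_1$ and $O_2$ share
a cell, and mean zero otherwise. Keeping only the case $N_1=2$ gives
\[
\E X_j^2-\E\nu=(n-1)\E[\xi_{1j}\xi_{2j}]\ge(1-1/n)^{n-1}\ge1/e .
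\]

Replacing one observation affects at most two cells, so the Efron--Stein
inequality gives $\mathrm{Var}(\nu)=O(1/n)$. By Lemma~\ref{lem:reduce},
$t_j=X_j/\sqrt{\E\nu}+o_P(1)$, uniformly in $j$. The argument leading to
\eqref{eq:apart} shows that $X_j$ is uniformly sub-Gaussian, so $X_j^2$ is
uniformly integrable. A standard Normal limit for $t_j$ along any subsequence
would then force $\E X_j^2/\E\nu\to1$. This is impossible.

The argument applies to the first $d$ biomarkers in (a), where A\ref{a:dep}
holds by Proposition~\ref{prop:dep}(a). It applies to all biomarkers in (b).
In (b) it also applies to an independent, uniformly chosen index. The
studentized error at that index would be asymptotically standard Normal in
absolute value if Theorem~\ref{thm:main}(b) held, which gives the same
contradiction.
\end{proof}

\end{document}
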